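# Dynamic Step Sizes Can Exponentially Delay Convergence to the Maximum Entropy Correlated Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the two algorithms of Ortiz, Schapire and Kakade approach the maximum entropy correlated equilibrium (Maxent CE). Both adapt their step sizes to the current distribution of play. We construct two-player games with at most $m$ actions per player, payoffs in $\{-1,0,1\}$, a full-support Maxent CE and polynomially bounded optimal multipliers. Started at zero, both algorithms need $2^{m^{\Omega(1)}}$ rounds to reach inverse-polynomial accuracy on these games, while gradient ascent with a constant step size needs only polynomially many. Such games also exist when the adaptive factor in the step size is raised to any fixed power $p\in(0,1]$. We complement this with an exponential upper bound for normal-form games that have a full-support correlated equilibrium.

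## 1 INTRODUCTION

Decentralized systems often settle on an outcome through repeated local adjustments. An equilibrium is a credible prediction for such a system if some natural adjustment process reaches it, and does so in reasonable time.

A game can have many correlated equilibria (CE) [Aumann, 1974]. Ortiz et al. [2007] proposed selecting the one of largest entropy. They showed that, when some CE has full support, this *Maxent CE* is a Gibbs distribution with one multiplier per incentive constraint. They also gave two update rules that converge to it, and interpreted them as a negotiation among the players. Their paper gives no rate.

Slow convergence is to be expected when the optimal multipliers are huge, because the rules then have far to travel. The natural strengthening of the convergence theorem is therefore a bound that is polynomial in the size of the game, the inverse accuracy, and the norm of the optimal multipliers. Ordinary gradient ascent has such a bound. The two rules take steps at least as long as a safe constant step, and they guarantee at least as much progress per round.

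In this paper, we show that neither rule has such a bound. In our games the optimum is polynomially close to the starting point, but the multipliers travel exponentially far from it before they return. Weakening the adaptive factor to a small positive power does not prevent this. The proof uses only two inequalities satisfied in each round, so it covers a whole class of methods.

## 2 PRELIMINARIES

Consider a finite game with joint-action space $A$ and payoff functions $M_i$. We index its incentive constraints by triples $j=(i,a_i,a_i')$ with $a_i\ne a_i'$. Let $G_j(a)=M_i(a_i',a_{-i})-M_i(a)$ if player $i$ plays $a_i$ in $a$, and let $G_j(a)=0$ otherwise. A distribution $P$ on $A$ is a CE if $\mathbb E_PG_j\le0$ for all $j$. We write $P^*$ for the CE of maximum Shannon entropy.

For multipliers $\lambda\ge0$, let
$$\mathcal Z(\lambda)=\sum_{a}e^{-\langle\lambda,G(a)\rangle},\qquad P^\lambda(a)=e^{-\langle\lambda,G(a)\rangle}/\mathcal Z(\lambda).$$
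A *dual optimum* is a minimizer $\lambda^*$ of $\mathcal Z$ over $\lambda\ge0$. By Lagrange duality, $P^*=P^{\lambda^*}$ whenever one exists.

In round $t$, write $P^t=P^{\lambda^t}$ and
$$R_j^\pm=\mathbb E_{P^t}\max(\pm G_j,0),\qquad R_j=R_j^+-R_j^-,\qquad S_j=R_j^++R_j^-.$$
The vector of regrets $R$ is the gradient of $-\ln\mathcal Z$. Call a constant $c>0$ *admissible* if $c\ge\sum_j|G_j(a)|$ for all $a$. All our rules start at $\lambda^0=0$ and set $\lambda_j^{t+1}=\max(\lambda_j^t+\delta_j,0)$, with an admissible $c$ and
$$\delta_j=\frac1{2c}\ln\frac{R_j^+}{R_j^-}\quad\text{(the logarithmic rule)},\qquad \delta_j=\frac{R_j}{2c^2}\Big(\frac c{S_j}\Big)^{p}\quad\text{(the $p$-rule, $0\le p\le1$)}.$$
The logarithmic rule and the $1$-rule are the logarithmic-gradient and dynamic-step-size algorithms of Ortiz et al. [2007]. The $0$-rule is projected gradient ascent with a constant step size. We use the convention $\ln0=-\infty$. If $G_j$ is identically zero, then $\lambda_j$ has no effect on $P^t$, and we put $\delta_j=0$.

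The next estimate is a small extension of the auxiliary-function argument of Ortiz et al. [2007] and Collins et al. [2002].

**Lemma 1 (Progress)** *Let $\Delta_j$ be the change that the $p$-rule makes to $\lambda_j^t$. Then $R_j\Delta_j\ge0$ and*
$$\mathcal Z(\lambda^{t+1})\le\mathcal Z(\lambda^t)\Big(1-\tfrac12\sum_jR_j\Delta_j\Big).$$
*The logarithmic rule satisfies the same bound, with the $\Delta_j$ of the $1$-rule.*

*Proof.* For any change $\Delta'$ and any $a$, Jensen's inequality gives
$$e^{-\langle\Delta',G(a)\rangle}\le1+\sum_j\frac{|G_j(a)|}c\big(e^{-c\Delta_j'\operatorname{sgn}G_j(a)}-1\big).\tag{1}$$
Under $P^t$, the right side has mean $1+c^{-1}\sum_j\psi_j(c\Delta'_j)$, where $\psi_j(s)=R_j^+(e^{-s}-1)+R_j^-(e^s-1)$.

Since $S_j\le c$, the number $c\Delta_j$ lies between $0$ and $R_j/(2S_j)$. On that interval $\psi_j(s)\le-R_js+S_js^2\le-R_js/2$. For the logarithmic rule, $c\Delta'_j$ lies between $c\Delta_j$ and the minimizer $\frac12\ln(R_j^+/R_j^-)$ of the convex function $\psi_j$, so $\psi_j$ is no larger there. ∎

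## 3 RATES OF CONVERGENCE

This section states our results. The longer proofs are in Sections 4 and 5.

### 3.1 CONSTANT STEP SIZE

We begin with a standard benchmark.

**Proposition 1 (Constant Step Size)** *If $\lambda^*$ is a dual optimum, then the $0$-rule satisfies $\mathrm{KL}(P^*\|P^t)\le c^2\|\lambda^*\|_2^2/t$.*

The Hessian of $\ln\mathcal Z$ is the covariance matrix of $G$, whose norm is at most $c^2$. The usual projected-gradient bound [Beck and Teboulle, 2009] therefore shows that the gap $\varepsilon_t=\ln\mathcal Z(\lambda^t)-\ln\mathcal Z(\lambda^*)$ is at most $c^2\|\lambda^*\|_2^2/t$. Moreover, $\mathrm{KL}(P^*\|P^t)=\varepsilon_t+\langle\lambda^t,\mathbb E_{P^*}G\rangle\le\varepsilon_t$.

### 3.2 DYNAMIC STEP SIZES

Our main result is that no comparable bound holds for $p>0$.

**Theorem 1 (Exponential Delay)** *For every $p\in(0,1]$ there is a constant $\kappa$ with the following property. For every sufficiently large integer $L$, there is a two-player game with at most $L^\kappa$ actions per player and payoffs in $\{-1,0,1\}$ such that:*

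*(a) $P^*$ has full support, and some dual optimum has $\|\lambda^*\|_1\le L^\kappa$.*

*(b) For every admissible $c$, the $p$-rule started at zero has $d_{\rm TV}(P^t,P^*)\ge L^{-\kappa}$ for all $t\le2^L$.*

*For $p=1$, statement (b) also holds for the logarithmic rule.*

On these games, the $0$-rule with the smallest admissible $c$ reaches distance $\epsilon$ in $\mathrm{poly}(L)/\epsilon^2$ rounds, by Proposition 1 and Pinsker's inequality. With more players, the error of the other rules can be made nearly maximal.

**Corollary 1 (Graphical Games)** *For a larger $\kappa$, Theorem 1 holds with $0.99$ in place of $L^{-\kappa}$ for graphical games with at most $L^\kappa$ players whose graph is a perfect matching.*

When some CE has full support, the delay is at most exponential.

**Proposition 2 (Upper Bound)** *Suppose that a normal-form game with rational payoffs is encoded in $N$ bits and has a full-support CE. Then the logarithmic rule and every $p$-rule satisfy $\mathrm{KL}(P^*\|P^t)\le(1+c^2)\,2^{\mathrm{poly}(N)}/t$.*

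### 3.3 SCALING SEQUENCES

Theorem 1 comes from a statement about sums of exponentials. Let $\Omega$ be a finite set of *outcomes* and let $f:\Omega\to\{-1,0,1\}^d$. Assume that every coordinate of $f$ takes both signs. For $x\in\mathbb R^d$, let
$$Z(x)=\sum_\omega e^{-\langle f(\omega),x\rangle}.$$
Let $W_j^\pm(x)$ be the part of this sum with $f_j(\omega)=\pm1$. Put $W_j=W_j^++W_j^-$, and note that $\partial_jZ=W_j^--W_j^+$. For a fixed $p$, define
$$\gamma(x)=\max_j\,(\partial_jZ)^2/W_j^{\,p}.$$
We call $x^0=0,x^1,x^2,\dots$ a *$p$-scaling sequence* if there is an $\eta\in(0,1]$ such that, for all $t$ and $j$,
$$Z(x^t)-Z(x^{t+1})\ge\eta\,\gamma(x^t),\tag{S1}$$
$$|x_j^{t+1}-x_j^t|\le4\eta\,W_j^{1-p}\,\big|\ln(W_j^+/W_j^-)\big|,\tag{S2}$$
with the weights evaluated at $x^t$. These conditions do not prescribe which coordinates move, or in which direction. For example, the parallel update of Collins et al. [2002] for exponential loss is the logarithmic rule without clipping, and it produces a $1$-scaling sequence.

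**Theorem 2 (All Scaling Sequences Are Slow)** *Fix $p\in(0,1]$. For every sufficiently large $L$ there is an $f$ such that $d$, $|\Omega|$ and the $\ell_1$-norm of some minimizer of $Z$ are polynomial in $L$, and every $p$-scaling sequence has $Z(x^t)\ge\min Z+1$ for all $t\le2^L$.*

The closest earlier work that we know is by Mukherjee et al. [2013]. They prove that AdaBoost comes within $\epsilon$ of the average exponential loss of any vector of $\ell_1$-norm $B$ in $13B^6\epsilon^{-5}$ rounds. Their version of AdaBoost does not divide by $W_j$, and Theorem 2 shows that no such bound extends to the parallel update. They also prove an exponential lower bound, on an instance whose good solutions all have exponential norm. We borrow the triangular doubling matrix of that instance, but our optimum is small.

Other analyses of coordinate methods give asymptotic linear rates [Luo and Tseng, 1992] or rates in terms of the size of the initial level set [Beck and Tetruashvili, 2013, Karimireddy et al., 2019]. Our level sets are exponentially long. Reddi et al. [2018] showed that adaptive step sizes can cause failure in online and stochastic problems. Li et al. [2021] used a cascade of growing time scales against softmax policy gradient, whose objective is not concave. We use a cascade of this kind on a fixed convex objective with exact gradients.

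## 4 THE HARD INSTANCE

In this section, we prove Theorem 2. The instance has stages $0,\dots,K$. Stage $k$ has a variable $v_k$, which is zero both at the start and at the optimum. A *spring* pulls $v_k$ toward $2v_{k-1}$. A *chain* of length $\ell_k$ doubles $v_k$ repeatedly, so a constant change in $v_k$ requires the end of the chain to move by about $2^{\ell_k}$.

While $v_{k-1}$ is large, the outcomes at the end of chain $k$ have tiny weight. The dynamic step size there is then large, and $v_k$ is pulled out in time about $2^{(2-p)\ell_k}$. When $v_{k-1}$ falls, a *gate* closes and puts weight on a *brake* at the end of the chain. The return of $v_k$ then takes time about $4^{\ell_k}$. This is long enough to pull out the next stage, which has a longer chain.

### 4.1 CONSTRUCTION

Let $C$ be a large constant, chosen below, and put
$$q=2-p,\qquad\sigma=(2/q)^{1/3}>1,\qquad K=\Big\lceil\frac{\ln L}{2\ln\sigma}\Big\rceil,$$
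$$\ell_k=\lceil\sigma^{2k}C\log_2L\rceil,\qquad T_k=4^{\ell_k},\qquad\mu_k=10^{4(K-k)}L^2,\qquad h=L^2,\qquad\theta=\ln2.$$
For large $L$ we have $L\le\ell_K\le L^{3/2}$. The time scales satisfy
$$T_{k-1}=\Theta(T_k^{1/\sigma^2}),\qquad2^{q\ell_{k+1}}=\Theta(T_k^{1/\sigma}),\qquad2^{q\ell_{k+2}}=\Theta(T_k^{\sigma}).\tag{2}$$

The *control variables* are $w$, $v_0,\dots,v_K$ and $z_1,\dots,z_K$. To keep all coefficients in $\{-1,0,1\}$, we give each of them $2B$ copies, where $B$ is defined below. For a control variable $\chi$, we write $[s\chi]$ for the sum of its first $s$ copies, and $\chi$ alone for its first copy. We put $v_{-1}=0$.

The *chain variables* of stage $k$ are $y_{k,1},\dots,y_{k,\ell_k+1}$. We use the abbreviations $y_{0,0}=[Bv_0]-[2Bw]$ and $y_{k,0}=[Bv_k]$ for $k\ge1$. The *slacks* are the linear forms
$$r_{k,l}=y_{k,l}-\sum_{i=0}^{l-1}y_{k,i}\quad(1\le l\le\ell_k),\qquad r_{k,\ell_k+1}=y_{k,\ell_k+1}-y_{k,\ell_k}.$$

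The vector $x$ consists of all copies and all chain variables. Write $\operatorname{ch}s=e^s+e^{-s}$, so that $\operatorname{ch}s\ge2+s^2$. The function $Z$ is the sum of the following terms.

| Name | Term | Range |
|---|---|---|
| anchor | $\mu_0^4(e^w+4e^{-w})=2\mu_0^4\operatorname{ch}(w-\theta)$ | |
| spring | $\mu_k\operatorname{ch}(v_k-[2v_{k-1}])$ | $0\le k\le K$ |
| gate | $\operatorname{ch}z_k+e^{-[hw]-[hz_k]}\operatorname{ch}[hv_{k-1}]$ | $1\le k\le K$ |
| link | $e^{-[hw]}\operatorname{ch}r_{k,l}$ | $1\le k\le K$, $1\le l\le\ell_k$ |
| brake | $e^{-[hz_k]}\operatorname{ch}r_{k,\ell_k+1}$ | $1\le k\le K$ |
| links and brake of stage 0 | $\operatorname{ch}r_{0,l}$ | $1\le l\le\ell_0+1$ |
| tie | $B^5\operatorname{ch}(\chi'-\chi)$ | each control variable $\chi$ and each other copy $\chi'$ of it |

Each exponential is an outcome, and an integer factor repeats that outcome. Every exponent has coefficients in $\{-1,0,1\}$, and every variable occurs with both signs. We let $B$ be the number of outcomes outside the ties. This count does not depend on the number of copies, and $B\ge\mu_0^4$. The ties make up more than half of $\Omega$, so $Z\ge|\Omega|/2$ everywhere.

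We write $X\lesssim Y$ if $X\le L^bY$ for all large $L$, where $b$ depends on $p$ but not on $C$, $k$ or the sequence. Thus $\mu_0,B,d,|\Omega|\lesssim1$. A quantity is *negligible* if its absolute value is $\lesssim T_0^{-\epsilon}$ for some $\epsilon>0$ depending only on $p$. We use finitely many such estimates, each uniform in $k$. Since $T_0\ge L^{2C}$, we can fix $C$ so that every negligible quantity below is at most $\mu_0^{-2}$.

### 4.2 THE LEVEL SET

By (S1), a scaling sequence stays in $\mathcal X=\{x:Z(x)\le Z(0)\}$. Fix $x\in\mathcal X$. No tie is smaller than it is at $0$. Hence every other outcome has weight at most $B$, and each tie exceeds its value at $0$ by at most $B$.

Every copy of $\chi$ is therefore within $B^{-2}$ of $\chi$, and $[s\chi]$ is within $2/B$ of $s\chi$. The anchor and gates give $|w|,|z_k|\le\ln B$. The springs give $|v_k|\le2^{k+1}(1+\ln B)\lesssim1$. The links and brakes then give
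$$|r_{k,l}|\le(h+1)\ln B+1\le L^3.\tag{3}$$
In particular, $\mathcal X$ is compact, and on $\mathcal X$ every exponent is $\lesssim1$ in absolute value.

For $1\le l<\ell_k$ we have $y_{k,l+1}=2y_{k,l}+r_{k,l+1}-r_{k,l}$. Working back from the end of the chain gives
$$|y_{k,l}-2^{l-\ell_k}y_{k,\ell_k+1}|\le3L^3\quad(1\le l\le\ell_k),\qquad|y_{k,0}-2^{1-\ell_k}y_{k,\ell_k+1}|\le4L^3.\tag{4}$$

We read the state of each stage from the end of its chain. The *position* $u=u(x)$ is given by
$$u_0=2\theta+\frac{y_{0,\ell_0+1}}{B2^{\ell_0-1}},\qquad u_k=\frac{y_{k,\ell_k+1}}{B2^{\ell_k-1}}\quad(k\ge1),\qquad u_{-1}=0.$$
The initial position is $(2\theta,0,\dots,0)$.

Conversely, let $X(u)$ be the point at which all slacks vanish and all copies of $w$, $z_k$ and $v_k$ equal $\theta$, $2\theta$ and $u_k$, respectively. The map $X$ is affine, say $X(u)=X(0)+\sum_ku_ke_k$, and $\|e_k\|_1\lesssim2^{\ell_k}$. By (4), every $x\in\mathcal X$ satisfies
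$$\|u(x)\|_\infty\lesssim1,\qquad\|x-X(u(x))\|_1\lesssim1.\tag{5}$$

Let $E(x)$ be $Z(x)$ minus the sum of the separate minimum values of the anchor, the springs and the ties. We compare it with the spring energy of the position,
$$V(u)=\sum_{k=0}^K\mu_k\big(\operatorname{ch}(u_k-2u_{k-1})-2\big).$$
Call $x\in\mathcal X$ *settled* if $E(x)\le4\mu_0$.

**Lemma 2 (Energy)**

*(a) If $\|u\|_\infty\le3\theta$, then $E(X(u))\le V(u)+L$.*

*(b) If $x$ is settled and $u=u(x)$, then $|w-\theta|$ and all $|v_k-u_k|$ are $O(\mu_0^{-3/2})$, and $V(u)\le E(x)+1$.*

*(c) If $u_k\ge\theta$ for some $k$, then $V(u)\ge L^2/10$.*

*(d) Some minimizer $x^*$ of $Z$ has $\|x^*\|_1\lesssim L^C$.*

*Proof.* (a) At $X(u)$, each gate is at most $7$ and each brake is at most $2$. The links of stage $0$ sum to $2\ell_0$, and all other links sum to at most $1$. The total is $O(\log L)$.

(b) The anchor gives $2\mu_0^4(w-\theta)^2\le4\mu_0$. The bound on $v_k-u_k$ then follows from (4). The springs have total weight $O(\mu_0)$. Replacing $v$ by $u$ changes their exponents by $O(\mu_0^{-3/2})$, so it changes their total by $O(\mu_0^{-1/2})$.

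(c) We have $u_k=\sum_{j\le k}2^{k-j}(u_j-2u_{j-1})$. Hence $|u_j-2u_{j-1}|\ge4^{j-k}\theta/2$ for some $j\le k$. That spring contributes at least $\mu_k\theta^2/4\ge L^2/10$.

(d) For fixed control variables, $Z$ is minimized by making all slacks zero. The resulting convex function of the control variables is unchanged when all copies of all $v_k$ are negated. It therefore has a minimizer at which these copies vanish. At that point the chains with $k\ge1$ are zero, and chain $0$ has entries $\lesssim2^{\ell_0}$. ∎

### 4.3 FORCES AND SPEEDS

Let $\zeta=10^{-7}$. At a settled point, stage $k$ is *open* if $k\ge1$ and $u_{k-1}\ge\theta+\zeta$. It is *closed* if $k=0$ or $|u_{k-1}|\le\theta-\zeta$. It may be neither. The *force* on stage $k$ is $F_k=|\langle\nabla Z(x),e_k\rangle|$.

**Lemma 3 (Forces)** *Let $x\in\mathcal X$, $u=u(x)$ and $\gamma=\gamma(x)$.*

*(a) $\|\nabla Z(x)\|_\infty\lesssim\sqrt\gamma$ and $F_k\lesssim\sqrt{T_k\gamma}$.*

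*(b) If $\|u'\|_\infty\le3\theta$, then $E(x)-V(u')-L\lesssim\sqrt\gamma+\sum_{k:\,u_k'\ne u_k}F_k$.*

*(c) If $x$ is settled and stage $k$ is open, then $F_k\lesssim\sqrt\gamma+(2^{q\ell_k}\gamma)^{1/q}+2^{-L}$.*

*(d) If $x$ is settled, stage $k$ is closed and $\|\nabla Z(x)\|_\infty\le B^{-2}$, then brake $k$ has weight at least $h^{-4}$.*

*Proof.* Part (a) follows from $W_j\le|\Omega|$ and the bound on $\|e_k\|_1$. For (b), convexity gives $Z(x)\le Z(X(u'))+\langle\nabla Z(x),x-X(u')\rangle$. Now write
$$x-X(u')=x-X(u)+\sum_k(u_k-u_k')e_k$$
and use (5) and Lemma 2(a).

(c) Write $\ell=\ell_k$. For $1\le l\le\ell+1$, let $\pi_l\operatorname{ch}r_{k,l}$ be the $l$th link or brake of the stage, and let $b_l=\pi_l(e^{r_{k,l}}-e^{-r_{k,l}})$. The weight of this term is at most $|b_l|+2\pi_l$.

By Lemma 2(b), each link has $\pi_l\le e^{1-h\theta}$. The gate has weight at most $B$ and the stage is open, so $\pi_{\ell+1}\le Be^{1-h\zeta}$. Therefore $\bar\pi:=2\sum_l\pi_l=e^{-\Omega(L^2)}$.

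The part of $e_k$ on the copies of $v_k$ contributes $\lesssim\sqrt\gamma$ to $F_k$. The part on the chain raises each link slack by $B$ and leaves the brake slack unchanged. It therefore contributes $B\sum_{l\le\ell}b_l$.

Let $\beta=2+1/\ell$, and choose $l\in\{1,\dots,\ell+1\}$ to maximize $\beta^l|b_l|$. Then
$$\sum_{i>l}|b_i|\le\frac\ell{\ell+1}|b_l|,\qquad\max_i|b_i|\le\beta^\ell|b_l|\le2^{\ell+1}|b_l|.$$
The variable $y_{k,l}$ has coefficient $1$ in slack $l$ and coefficient $0$ or $-1$ in later slacks. It occurs nowhere else. So its partial derivative has absolute value at least $|b_l|/(\ell+1)$, and its weight $W$ is at most $2|b_l|+\bar\pi$. Either $|b_l|\le\bar\pi$, or
$$\gamma\ge\frac{b_l^2}{(\ell+1)^2(3|b_l|)^p}.$$
In both cases $|b_l|\lesssim\gamma^{1/q}+\bar\pi$. Since $2^\ell\bar\pi\le2^{-L}$, the claim follows.

(d) This is clear for $k=0$. For $k\ge1$, let $\pi=e^{-[hz_k]}$. The stage is closed, so $|[hv_{k-1}]|\le[hw]$, and the second summand of the gate is at most $2\pi$. The last chain variable occurs only in the brake, so the brake is at most $2\pi+B^{-2}$.

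Sum the partial derivatives of $Z$ over the $2B$ copies of $z_k$. The ties cancel, and we obtain
$$e^{z_k}-e^{-z_k}\le4h\pi+3/B.$$
If $\pi<h^{-4}$, then $z_k\ge1/h$. The left side is then at least $2/h$, a contradiction. ∎

From now on, fix a $p$-scaling sequence, and write $u^t=u(x^t)$ and $\gamma_t=\gamma(x^t)$. The *duration* of a set $I$ of rounds is $\eta|I|$. Summing (S1) gives
$$\sum_t\eta\gamma_t\le|\Omega|\lesssim1.\tag{6}$$
Thus every set of duration at least $\tau>0$ contains a round with $\gamma_t\lesssim1/\tau$.

**Lemma 4 (Speed Limits)** *Let $I$ have duration $\tau$, and let $D=\sum_{t\in I}|u_k^{t+1}-u_k^t|$.*

*(a) $D\lesssim2^{-\ell_k}\tau^{1/q}$.*

*(b) If $x^t$ is settled and stage $k$ is closed for all $t\in I$, then $D\lesssim2^{-\ell_k}(1+\sqrt\tau)$.*

*Proof.* Let $j$ be the last coordinate of chain $k$, and let $r$ be the brake slack. By (3) and the inequality $\tanh s\ge s/(1+s)$ for $s\ge0$,
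$$|\ln(W_j^+/W_j^-)|=2|r|\lesssim\tanh|r|=|\partial_jZ|/W_j.$$
Put $\nu_t=|\partial_jZ|/W_j^p$, evaluated at $x^t$. Then (S2) gives $D\lesssim2^{-\ell_k}\sum_{t\in I}\eta\nu_t$.

We have $\nu_t\le|\partial_jZ|^{1-p}$ and $\nu_t|\partial_jZ|\le\gamma_t$. Together these give $\nu_t\le\gamma_t^{1-1/q}$, which for $p=1$ is read as $\nu_t\le1$. Hölder's inequality and (6) now prove (a).

For (b), the rounds with $\|\nabla Z\|_\infty>B^{-2}$ have duration $\lesssim1$, by (6) and Lemma 3(a). By part (a), they contribute $\lesssim2^{-\ell_k}$ to $D$. In the other rounds, Lemma 3(d) gives $W_j\ge h^{-4}$. Hence $\nu_t\le(\gamma_t/W_j^p)^{1/2}\lesssim\sqrt{\gamma_t}$. The Cauchy–Schwarz inequality and (6) finish the proof. ∎

### 4.4 THE CASCADE

**Lemma 5 (Cascade)** *For every $k=0,\dots,K$ there are rounds $s_k<t_k$ such that:*

1. *$\eta s_k\le T_k^{\sqrt\sigma}$, and $u_k\ge3\theta/2$ in round $s_k$.*
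2. *In every round $t\ge s_k$, the point is settled, and either $|u_k|\ge3\theta/2$ or stage $k$ is closed.*
3. *Round $t_k$ is the first round after $s_k$ with $u_k<\theta+\zeta$, and $\eta t_k\le3T_k^{\sqrt\sigma}$.*
4. *The set $I_k=\{t\in[s_k,t_k):u_k^t\le\theta+2\zeta\}$ has duration $\gtrsim T_k$.*

*Proof.* We first establish properties 1 and 2 for $k=0$. Among the first $\lceil T_0^{1/4}/\eta\rceil$ rounds, choose a round $s_0$ with $\gamma\lesssim T_0^{-1/4}$. By Lemma 4(a), the position in this round differs negligibly from $(2\theta,0,\dots,0)$, so $V(u)\le3\mu_0$. Lemma 3(b) with $u'=u$ gives $E\le4\mu_0$. This persists because $E$ never increases, and stage $0$ is always closed.

Now assume properties 1 and 2 for some $k$. References to stages beyond $K$ are to be omitted. By Lemma 4(a) and (2),
$$u_j^t\text{ is negligible whenever }j\ge k+2\text{ and }\eta t\le3T_k^{\sqrt\sigma}.\tag{7}$$

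*Stage $k$ returns.* Suppose that $u_k\ge\theta+\zeta$ throughout the $\lceil T_k^{\sqrt\sigma}/\eta\rceil$ rounds starting at $s_k$. One of these rounds has $\gamma\lesssim T_k^{-\sqrt\sigma}$. In that round $F_0,\dots,F_k$ are negligible by Lemma 3(a). Stage $k+1$ is open, so $F_{k+1}$ is negligible by Lemma 3(c) and (2).

Let $u'$ be $u$ with coordinates $0,\dots,k+1$ set to zero. By (7), $V(u')\le1$. Lemma 3(b) gives $E\le L+2$, and Lemma 2(b) gives $V(u)\le L+3$. This contradicts Lemma 2(c), and proves property 3.

*The return is slow.* By Lemma 4(a), a single round changes $u_k$ by less than $\zeta/2$. The position $u_k$ passes from above $\theta+2\zeta$ to below $\theta+\zeta$, so the rounds of $I_k$ move it by at least $\zeta/2$ in total. By property 2, stage $k$ is closed in all these rounds. Lemma 4(b) gives property 4.

*The next stage is pulled out.* Let $k<K$. By property 4, we can choose $s_{k+1}\in I_k$ with $\gamma\lesssim1/T_k$. Then $\eta s_{k+1}\le3T_k^{\sqrt\sigma}\le T_{k+1}^{\sqrt\sigma}$. In this round $\theta+\zeta\le u_k\le\theta+2\zeta$, so stage $k+1$ is open. By Lemma 3 and (2), the forces $F_0,\dots,F_{k-1}$ and $F_{k+1}$ are negligible.

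Let $U(s)$ be the least possible contribution of springs $0,\dots,k$ to $V$, subject to $u_k=s$. The function $U$ is convex and even, and $0\le U(s)\le\mu_k(\operatorname{ch}s-2)$. Convexity gives
$$U(\theta+2\zeta)-U(\theta-\zeta)\le3\zeta\,U(3\theta)/\theta\le27\zeta\mu_k=0.027\mu_{k+1}.\tag{8}$$
For $s\ge0$, the minimum is attained with $u_0,\dots,u_k\in[0,s]$. Indeed, clipping each $2^{-j}u_j$ to $[0,2^{-k}s]$ stretches no spring further.

Define $u'$ as follows. Keep $u_k$, and choose the earlier coordinates to attain $U(u_k)$ in this way. Set $u'_{k+1}=2u_k$, and keep the later coordinates. Spring $k+1$ contributes nothing to $V(u')$. By (7), spring $k+2$ contributes at most $\mu_{k+2}(\operatorname{ch}5\theta-2)\le0.004\mu_{k+1}$, and all later springs together contribute at most $1$.

Lemma 3(b) now bounds $E$ in round $s_{k+1}$, and hence in all later rounds. With Lemma 2(b), this gives
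$$V(u^t)\le U(\theta+2\zeta)+0.004\mu_{k+1}+L+3\qquad\text{for all }t\ge s_{k+1}.\tag{9}$$

*The next stage stays out unless it is closed.* Take any $t\ge s_{k+1}$ in which stage $k+1$ is not closed. Then $|u_k|>\theta-\zeta$, so springs $0,\dots,k$ contribute at least $U(\theta-\zeta)$. By (8) and (9),
$$\mu_{k+1}(u_{k+1}-2u_k)^2\le0.031\mu_{k+1}+L+3\le0.04\mu_{k+1}.$$
Thus $|u_{k+1}-2u_k|\le0.2$. It follows that $u_{k+1}$ has the sign of $u_k$ and that $|u_{k+1}|\ge3\theta/2$. This proves properties 1 and 2 for $k+1$. ∎

*Proof of Theorem 2.* The size bounds follow from the construction and Lemma 2(d). By property 4, $t_K\ge\eta t_K\gtrsim T_K\ge4^L$, so $t_K>2^L$. In round $t_K-1$ the point is settled and $u_K\ge\theta$. Lemma 2 then gives $E\ge L^2/10-1$ in that round, and hence in all earlier rounds. On the other hand, $\min E\le E(X(0))\le L$. ∎

## 5 FROM SCALING SEQUENCES TO GAMES

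We now prove the remaining results of Section 3.

### 5.1 THE LOWER BOUND

*Proof of Theorem 1.* Take $f$ from Section 4. The column player has action set $\Omega$ and payoff zero. The row player has actions $0,\pm1,\dots,\pm d$ and payoffs
$$M_1(0,\omega)=0,\qquad M_1(\pm j,\omega)=\pm f_j(\omega).$$
Only the row player's multipliers $\lambda_{\alpha,\alpha'}$ matter. Let $\mathbf b_0=0$, and let $\mathbf b_{\pm j}$ be plus or minus the $j$th unit vector. Then
$$\mathcal Z(\lambda)=\sum_\alpha Z(\xi_\alpha),\qquad\xi_\alpha=\sum_{\alpha'\ne\alpha}\lambda_{\alpha,\alpha'}(\mathbf b_{\alpha'}-\mathbf b_\alpha).$$
Each row $\alpha$ has its own multipliers, so the rows can be minimized separately.

*(a)* The vector $\xi_0$ ranges over $\mathbb R^d$. The minimizer $x^*$ of Lemma 2(d) is obtained with multipliers of total size $\|x^*\|_1$.

For $\alpha=\pm j$, the vector $\xi_\alpha$ ranges over the closed cone
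$$\Big\{x:\mp x_j\ge\sum_{i\ne j}|x_i|\Big\}.$$
A point $x$ of this cone is obtained with multipliers of total size $|x_j|$. The cone contains $0$, so $Z$ attains its minimum on the cone at some $x\in\mathcal X$. We claim that $|x_j|\lesssim1$. There are three cases.

- If $x_j$ is a copy of a control variable, the bound holds throughout $\mathcal X$.
- If $x_j=y_{k,l}$ with $l<\ell_k$, then $|x_j|\ge|y_{k,l+1}|\ge2|x_j|-2L^3$.
- If $x_j$ is one of the last two variables of chain $k$, consider the other one and $y_{k,\ell_k-1}$. By (3) and (4), their absolute values sum to at least $\frac32|x_j|-O(L^3)$, and this sum is at most $|x_j|$.

So a dual optimum of polynomial norm exists, and $P^*=P^{\lambda^*}$ has full support.

*(b)* Let $x^t$ be the value of $\xi_0$ in round $t$, and write $\mathcal Z_t=\mathcal Z(\lambda^t)$. Lemma 1 and the bound $Z\ge|\Omega|/2$ give $\mathcal Z_0/2\le\mathcal Z_t\le\mathcal Z_0$. The deviation from row $0$ to row $+j$ has $R^\pm=W_j^\pm/\mathcal Z_t$. For row $-j$ the two values are exchanged. We claim that $(x^t)$ is a $p$-scaling sequence with
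$$\eta=\mathcal Z_0^{\,p-1}/(4c^{2-p})\le1.$$

Repeat the proof of Lemma 1, summing (1) over row $0$ only. This gives $Z(x^t)-Z(x^{t+1})\ge\frac12\mathcal Z_t\sum R\Delta$, where the sum runs over the deviations from row $0$ and has nonnegative terms. For each $j$, one of the deviations to $\pm j$ has nonnegative regret and is not clipped. Its term alone contributes at least $\eta(\partial_jZ)^2/W_j^p$. This proves (S1).

For the $p$-rule, the two multipliers together change $x_j$ by at most
$$\frac{\mathcal Z_t^{\,p-1}|\partial_jZ|}{c^{2-p}W_j^p}\le8\eta\frac{|\partial_jZ|}{W_j^p}\le4\eta W_j^{1-p}\big|\ln(W_j^+/W_j^-)\big|.$$
For the logarithmic rule, $\eta=1/(4c)$ and (S2) is immediate. This proves the claim.

Theorem 2 now gives $Z(x^t)\ge Z(x^*)+1$ for $t\le2^L$. Let $Q^t$ and $Q^*$ be the conditional distributions of $P^t$ and $P^*$ given row $0$. Since $\nabla Z(x^*)=0$, we have $\mathrm{KL}(Q^*\|Q^t)=\ln(Z(x^t)/Z(x^*))$. Therefore
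$$\ln\Big(1+\frac1{|\Omega|}\Big)\le\mathrm{KL}(Q^*\|Q^t)\le\sum_\omega\big(Q^*(\omega)-Q^t(\omega)\big)\ln\frac{Q^*(\omega)}{Q^t(\omega)}\lesssim\|Q^*-Q^t\|_1.$$
The last step uses the bound on the exponents in $\mathcal X$.

Finally, $P^*(\text{row }0)\ge1/(4d+2)$ and $P^*(\text{row }0)\,\|Q^*-Q^t\|_1\le2\|P^*-P^t\|_1$. Statement (b) follows for a large enough $\kappa$. ∎

*Proof of Corollary 1.* Let $\kappa$ be as in Theorem 1, and let $\lceil12L^{2\kappa}\rceil$ disjoint pairs of players each play the game above. The dual separates over the pairs, so (a) is preserved with a larger exponent. A constant that is admissible for the whole game is admissible for one pair. Hence $P^t$ and $P^*$ are powers of two distributions to which Theorem 1(b) applies.

Choose an event whose probabilities under these two distributions differ by at least $L^{-\kappa}$. Compare its frequency among the pairs with the midpoint of the two probabilities. By Hoeffding's inequality, this test shows that $d_{\rm TV}(P^t,P^*)\ge1-2e^{-6}>0.99$. ∎

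### 5.2 THE UPPER BOUND

*Proof of Proposition 2.* Averaging at most $|A|$ vertices of the CE polytope gives a CE $Q$ whose entries are all at least $2^{-\mathrm{poly}(N)}$. Suppose that $\lambda\ge0$ and $\mathcal Z(\lambda)\le\mathcal Z(0)$. Then each exponent $-\langle\lambda,G(a)\rangle$ is at most $\ln|A|$, and the exponents have nonnegative mean under $Q$. So they are all at most $2^{\mathrm{poly}(N)}$ in absolute value. The attainable exponent vectors form a closed cone, so a dual optimum exists.

We use the bound of Hoffman [1952]. It states that the distance from a point to a nonempty polyhedron is at most the point's largest constraint violation times a constant depending only on the constraint matrix. For a rational matrix, this constant is at most exponential in a polynomial of its encoding length. Apply it to the polyhedron of nonnegative multipliers that yield the optimal exponents. In each round we obtain a dual optimum $\lambda^*$ with $\|\lambda^*-\lambda^t\|_\infty\le\Lambda=2^{\mathrm{poly}(N)}$.

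Let $J$ be the number of constraints, and let $\varepsilon_t$ be the gap defined in Section 3.1. By convexity, some $j$ has $R_j(\lambda_j^*-\lambda_j^t)\ge\varepsilon_t/J$. Thus $|R_j|\ge\varepsilon_t/(J\Lambda)$. If $R_j<0$, we also have $|R_j|\lambda_j^t\ge\varepsilon_t/J$. Every $p$-rule has $|\delta_j|\ge|R_j|/(2c^2)$, so Lemma 1 gives
$$\varepsilon_t-\varepsilon_{t+1}\ge\frac12\min\Big\{\frac{\varepsilon_t^2}{2c^2J^2\Lambda^2},\frac{\varepsilon_t}J\Big\}.$$
Since $\varepsilon_t\le\ln|A|$, the right side is at least $\varepsilon_t^2/\Gamma$ for some $\Gamma=(1+c^2)2^{\mathrm{poly}(N)}$. Hence $\mathrm{KL}(P^*\|P^t)\le\varepsilon_t\le\Gamma/t$. ∎

## 6 DISCUSSION

**On the negotiation view.** Under a dynamic step size, a player measures each regret against the expected stakes $S_j$ of that deviation. A tiny regret can then move a multiplier quickly, provided that the stakes are tiny too. If the stakes later rise, the same regret moves the multiplier back only slowly. Our construction repeats this effect $O(\log L)$ times, and each repetition raises the delay to a fixed power.

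**On the scope of the lower bound.** Theorem 1 concerns the exact Maxent CE. We make no claim about the relaxed problem in which every incentive constraint has inverse-polynomial slack. The games are worst-case constructions, the column player is indifferent, and the exponent $\kappa$ is large. It remains open whether the delay can be $2^{\Omega(m)}$ with $m$ actions under the same restrictions on payoffs and multipliers, and whether the error can be made constant with only two players.

**Conclusions.** The convergence theorem of Ortiz et al. [2007] holds with an exponential bound on the number of rounds for normal-form games with a full-support CE. It cannot be improved to a bound polynomial in the size of the game, the inverse accuracy and the norm of the optimal multipliers. Among the $p$-rules, only the constant step size has such a guarantee.
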